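# How Much Regularization Does the Pricing Kernel Need? Efficiency along the LASSO Path under Normal Returns

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Luo, Zhou, and Zhou (2024) estimate the efficient portfolio by regressing a constant on $N$ excess returns over $T$ periods under an $\ell_1$ constraint. They prove asymptotic efficiency when the radius of the constraint is a constant at least as large as the $\ell_1$ norm of the efficient weights. We characterize the estimator's loss at all radii above that norm simultaneously, including an infinite radius. For i.i.d. normal returns with any nonsingular covariance matrix, we give a deterministic formula for the loss with a finite-sample error bound. Under their five assumptions, the formula yields a necessary and sufficient condition for efficiency. If returns also follow an approximate factor model with $k=o(T/\log N)$ factors and a well-conditioned idiosyncratic covariance matrix, all these radii give efficient portfolios if and only if $\min(N/T,T/N)\to0$. If moreover $N/T\to\infty$ and $(k+\log N)\log^2N=o(T)$, the portfolio that fits the sample exactly has a relative loss of order $1/\log(N/T)$. The leading term does not depend on loadings or idiosyncratic correlations, and its constant is one when idiosyncratic variances are equal.

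***JEL classification*: G11; G12; C13; C58**

***Keywords*: Mean-variance efficiency, LASSO path, Basis pursuit, Approximate factor models, Benign overfitting**

## 1 Introduction

Candidate factors for the pricing kernel often outnumber the months available to estimate it. One response, going back to Britten-Jones (1999), is to regress a constant on excess returns and read the coefficients as portfolio weights. Luo, Zhou, and Zhou (2024, henceforth LZZ) run this regression subject to $\|\omega\|_1\le u$ and call the result the regularized efficient portfolio (REP). Their Theorem 1 assumes i.i.d. normal returns, bounded moments and Sharpe ratio, efficient weights of $\ell_1$ norm at most $\lambda$, and $\log(N)/T\to0$. It concludes that the mean and volatility of REP converge to those of the efficient portfolio for $u\ge\lambda$.

The proof of that theorem treats the radius $u$ as a constant. In practice $\lambda$ is unknown, and LZZ search along the whole LASSO path, which ends at the least squares solution of smallest $\ell_1$ norm. When $N\ge T$, this last portfolio earns the same return in every month of the sample, and its norm diverges. This paper asks how far along the path efficiency survives.

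Our first contribution answers the question for every normal market. Theorem 1 approximates the loss of REP, in finite samples and uniformly over $u\in[\lambda,\infty]$, by a deterministic function of the radius. The function comes from a LASSO problem that contains only noise. Under the assumptions of LZZ, this recovers their theorem and turns it into a necessary and sufficient condition at every radius $u\ge\lambda$.

Our second contribution evaluates the function in approximate factor models with a well-conditioned idiosyncratic covariance matrix and $o(T/\log N)$ factors of any strength. Under the same assumptions, no upper limit on the radius is needed if $N/T\to\infty$ or $N/T\to0$. A limit is needed if $N$ and $T$ are comparable. For $N/T\to\infty$ and under further growth conditions, we obtain the loss with its exact leading constant. Loadings and idiosyncratic correlations drop out of it.

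The paper is related to four strands of literature. The first estimates efficient portfolios by regularized regression. LZZ build on Ao, Li, and Zheng (2019), whose method Chen, Ding, Li, and Zheng (2026) extend to $N\gg T$. Uematsu and Tanaka (2026) use the LASSO to screen assets, removing strong factors first. Afsharhajari and Li (2026) estimate pricing kernels by basis pursuit, which is the endpoint of our path.

The second strand studies persistence of the constrained LASSO (Greenshtein and Ritov, 2004; Bartlett, Mendelson, and Neeman, 2012; Bellec, 2019). For $N\gg T$, these bounds give consistency for radii $u=o(\sqrt{T/\log N})$, up to refinements of the logarithm. They do not reach the endpoint. In factor markets with $N\ge T^{1+c}$, our bound improves their dependence on $u$ by a factor of $\log N$ and continues to the end of the path.

The third strand derives exact risk formulas under Gaussian designs. The form of our formula is familiar from Bayati and Montanari (2012) and Oymak, Thrampoulidis, and Hassibi (2013). Celentano, Montanari, and Wei (2023) treat correlated designs with bounded $N/T$ and bounded condition number, which excludes pervasive factors. Han (2023) treats a general convex constraint provided that the residual does not vanish. Zhou, Koehler, Sutherland, and Srebro (2024) localize the error of constrained least squares in finite samples. We follow their use of Gordon's comparison theorem. Lecué and Shang (2026) derive LASSO rates that involve a sum of the same form as our $D_0$ below.

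The fourth strand concerns interpolation. Bartlett, Long, Lugosi, and Tsigler (2020) characterize benign overfitting for the $\ell_2$ norm. For the $\ell_1$ norm, Koehler, Zhou, Sutherland, and Srebro (2021) give sufficient conditions, which do not cover isotropic designs. The closest results to ours are Li and Wei (2021) and, above all, Wang, Donhauser, and Yang (2022), who prove the rate $1/\log(N/T)$ with its constant. Both assume isotropic designs. To our knowledge, a necessary and sufficient condition for arbitrary covariance matrices and the exact constant under correlated designs are new.

Section 2 presents the general theory, Section 3 treats factor markets, and Section 4 concludes. All proofs are in the appendices.

## 2 Methodology

### 2.1 Regression Representation and Efficiency Loss

Let $r$ be the vector of $N$ excess returns, with mean $\mu$ and positive definite covariance matrix $\Sigma$. Write $S=\Sigma+\mu\mu'$, $\zeta=\mu'\Sigma^{-1}\mu$, and $\|x\|_A^2=x'Ax$. For a fixed risk aversion $\gamma>0$, the loss

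$$\mathcal L(\omega)=\mathbb E(1/\gamma-\omega'r)^2$$

is minimized by the efficient portfolio $\omega^\star=S^{-1}\mu/\gamma$. Its minimum is $\nu^2=1/(\gamma^2(1+\zeta))$. We measure inefficiency by the relative loss

$$\ell(\omega)=1-\nu^2/\mathcal L(\omega)\in[0,1).\tag{1}$$

The assumptions of LZZ are as follows, for constants $M,L,\lambda>0$.

- **A1.** The observations $R_1,\dots,R_T$ are i.i.d. $N(\mu,\Sigma)$.
- **A2.** $\zeta\le M$ and $\max_j|\mu_j|\le M$.
- **A3.** $\max_j\Sigma_{jj}\le L$.
- **A4.** $\|\omega^\star\|_1\le\lambda$.
- **A5.** $N,T\to\infty$ and $\log(N)/T\to0$.

**Proposition 1.** *The mean and the volatility of $\omega$ each differ from those of $\omega^\star$ by at most $\nu\sqrt{\ell(\omega)/(1-\ell(\omega))}$. For $\omega\ne0$, the Sharpe ratio satisfies $\zeta-\mathrm{SR}(\omega)^2\le(1+\zeta)\ell(\omega)$. Under A2, $\ell(\omega)\to0$ if and only if the differences in mean and in volatility both tend to zero.*

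We therefore call an estimated portfolio *efficient* if its relative loss tends to zero in probability. Under A2, this is exactly the conclusion of Theorem 1 of LZZ.

### 2.2 The LASSO Path and a Noise-only Benchmark

For $u\in(0,\infty]$, the REP rule $\widetilde\omega(u)$ solves

$$\min_\omega\ \frac1T\sum_{t=1}^T\Big(\frac1\gamma-\omega'R_t\Big)^2\quad\text{subject to}\quad\|\omega\|_1\le u.\tag{2}$$

Among solutions we take one of smallest $\ell_1$ norm. Thus $\widetilde\omega(\infty)$ is the endpoint of the path used by LZZ.

Let $g\sim N(0,S)$. For a penalty $\tau\ge0$, consider the portfolio that chases this pure noise,

$$z_\tau=\arg\max_z\{2g'z-2\tau\|z\|_1-z'Sz\}.\tag{3}$$

Its expected second moment and expected gross exposure are

$$D(\tau)=\mathbb E\|z_\tau\|_S^2,\qquad H(\tau)=\mathbb E\|z_\tau\|_1.$$

Define $\tau(u)$ as the smallest $\tau\ge0$ such that

$$D(\tau)+\tau H(\tau)\le T\qquad\text{and}\qquad \nu H(\tau)\le u\sqrt{T-D(\tau)}.\tag{4}$$

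For $u=\infty$ we drop the second inequality and write $\bar\tau=\tau(\infty)$. When $S$ is diagonal, $D+\tau H$ is the expected number of assets held by $z_\tau$. The first inequality then says that at most $T$ assets are held, and the second enforces the $\ell_1$ budget.

### 2.3 Efficiency along the Path

**Theorem 1.** *Suppose A1 holds, and let $\lambda>0$ satisfy $\|\omega^\star\|_1\le\lambda$. For $\alpha\in(0,1)$, put $\bar L=\max_jS_{jj}$ and*

$$e=\Big(1+\frac{\lambda\sqrt{\bar L}}{\nu}\Big)\sqrt{\frac{\log(2N/\alpha)}{T}}.$$

*There is an absolute constant $C$ such that, with probability at least $1-\alpha$,*

$$\sup_{u\in[\lambda,\infty]}\left|\sqrt{\ell(\widetilde\omega(u))}-\sqrt{\frac{D(\tau(u))}{T}}\right|\le C\sqrt e.\tag{5}$$

Under A2–A5, $e$ is of order $\sqrt{\log(N)/T}$, the rate at which LZZ bound the loss. Up to a term of that order, the loss is therefore comparable to the cost of fitting noise, $D(\tau(u))/T$. When this cost dominates $e$, the ratio of the loss to the cost tends to one.

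**Corollary 1.** *Suppose A1–A5 hold, and let $u_T\in[\lambda,\infty]$ be deterministic.*

*(i) If $u_T<\infty$, then $\ell(\widetilde\omega(u_T))=O_P\big(u_T\sqrt{\log(N)/T}\big)$.*

*(ii) The portfolio $\widetilde\omega(u_T)$ is efficient if and only if $D(\tau(u_T))=o(T)$.*

*(iii) The following are equivalent: $\sup_{u\ge\lambda}\ell(\widetilde\omega(u))\to0$ in probability; the endpoint $\widetilde\omega(\infty)$ is efficient; $D(\bar\tau)=o(T)$.*

Part (i) contains the theorem of LZZ and is the known persistence rate. Parts (ii) and (iii) strengthen that theorem under the same assumptions. Because (5) is uniform, it also applies to any data-dependent radius that is at least $\lambda$.

The condition in (iii) can fail. If $N\le T$, then $\bar\tau=0$ and $D(\bar\tau)=N$. The requirement $u\ge\lambda$ alone is therefore not sufficient once $u$ may grow with $T$.

#### 2.3.1 No Risk-free Asset Case

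The proof of Theorem 1 uses only that the response and the regressors are jointly normal, that $S$ is nonsingular, and that the minimal loss is positive. It holds with $1/\gamma$ replaced by any such response, where $\omega^\star$ is the population coefficient and $\nu^2$ the minimal loss. This covers the regression that LZZ use when there is no risk-free asset. It also covers the ordinary linear model with Gaussian design and noise.

## 3 Factor Markets

We now add an approximate factor structure in the sense of Chamberlain and Rothschild (1983), with idiosyncratic risk bounded below.

- **A6.** $\Sigma=BB'+\Sigma_e$, where $B$ is $N\times k$ and the eigenvalues of $\Sigma_e$ lie in $[1/\kappa,\kappa]$ for a constant $\kappa$. Moreover, $k\log N=o(T)$.

The factors may be pervasive, and $\Sigma_e$ need not be sparse. Let $\sigma_j^2=(\Sigma_e)_{jj}$ and $Z\sim N(0,1)$. Define

$$D_0(\tau)=\sum_j\mathbb E\Big(|Z|-\frac\tau{\sigma_j}\Big)_+^2,\quad H_0(\tau)=\sum_j\frac1{\sigma_j}\mathbb E\Big(|Z|-\frac\tau{\sigma_j}\Big)_+,\quad m_0(\tau)=\sum_j\Pr\Big(|Z|>\frac\tau{\sigma_j}\Big).$$

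These are $D$, $H$, and $D+\tau H$ for $S=\mathrm{diag}(\sigma_j^2)$. Put $\Delta_T=\sqrt{\log(N)/T}+k\log(N)/T$.

**Theorem 2.** *Suppose A1–A6 hold.*

*(i) $\sup_{u\ge\lambda}\ell(\widetilde\omega(u))\to0$ in probability if and only if $\min(N/T,T/N)\to0$.*

*(ii) If $N/T\to\infty$, then uniformly in $u\in[\lambda,\infty]$,*

$$\ell(\widetilde\omega(u))=O_P\left(\Delta_T+\min\Big\{\frac{u}{\sqrt{T\log(N/T)}},\ \frac1{\log(N/T)}\Big\}\right).$$

*(iii) Let $N/T\to\infty$, and let $u_T\in[\lambda,\infty]$ be deterministic. Let $\tau_0$ be the smallest $\tau$ with $m_0(\tau)\le T$ and $\nu H_0(\tau)\le u_T\sqrt T$. If $D_0(\tau_0)/(T\Delta_T)\to\infty$, then*

$$\ell(\widetilde\omega(u_T))=(1+o_P(1))\,D_0(\tau_0)/T.$$

LZZ index the path by the ratio $\xi=u/\|\widetilde\omega(\infty)\|_1$. The next result covers that parametrization and evaluates the endpoint.

**Corollary 2.** *Suppose A1–A6 hold and $N/T\to\infty$.*

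*(i) For each fixed $\xi_0\in(0,1]$, the portfolios with ratio $\xi\in[\xi_0,1]$ are uniformly efficient.*

*(ii) Suppose also that $(k+\log N)\log^2N=o(T)$, and let $m_0(\tau_0)=T$. Then both $\ell(\widetilde\omega(\infty))$ and $\sup_{u\ge\lambda}\ell(\widetilde\omega(u))$ equal $(1+o_P(1))D_0(\tau_0)/T$, and $D_0(\tau_0)/T\asymp1/\log(N/T)$. If all $\sigma_j$ are equal, both losses equal*

$$\frac{1+o_P(1)}{\log(N/T)}.$$

Three remarks follow. First, the mechanism is diversification. The endpoint spreads the noise over about $T$ assets, each of which passes the selection threshold only narrowly. These assets are nearly uncorrelated apart from their factor exposure, which can be hedged at little cost.

Second, tuning still matters. Suppose $N\ge T^{1+c}$ and $k$ is fixed. Theorem 2(ii) then shows that any radius between $\lambda$ and a multiple of $\log N$ retains the rate $\sqrt{\log(N)/T}$, whereas the endpoint converges only logarithmically.

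Third, A6 cannot simply be dropped, even when $N/T\to\infty$. Take $\mu=0$ and a diagonal $\Sigma$ with $\lfloor T/2\rfloor$ entries equal to one and the others equal to $1/\log^2N$. At $\tau=\sqrt{2/\log N}$ we have $D+\tau H\le T/2+1$. Hence $\bar\tau\to0$ and $D(\bar\tau)\ge(1/2-o(1))T$, so the endpoint is not efficient.

## 4 Conclusion

For normal returns, the loss of REP at radii above the norm of the efficient portfolio is governed by a LASSO problem that contains only noise. Under the assumptions of LZZ, this gives an exact criterion for efficiency. In the factor markets of Section 3, efficiency extends to the end of the path precisely when the numbers of assets and observations are of different orders. We have kept normality and independence throughout, and we make no claim about radii below $\lambda$.

# Appendices

## A.1 Proof of Proposition 1

*Proof.* We have $\mathcal L(\omega)=\nu^2+\|\omega-\omega^\star\|_S^2$, so $\|\omega-\omega^\star\|_S^2=\nu^2\ell/(1-\ell)$. The first claim follows from $\|x\|_S^2=(\mu'x)^2+\|x\|_\Sigma^2$ and the triangle inequality. The second follows from

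$$\mathcal L(\omega)\ge\min_c\mathcal L(c\omega)=\frac{1}{\gamma^2(1+\mathrm{SR}(\omega)^2)}.$$

For the last claim, $\mathcal L(\omega)=(1/\gamma-\mu'\omega)^2+\|\omega\|_\Sigma^2$ depends only on the mean and the volatility. Under A2, $\nu$ is bounded above and away from zero. □

## B.1 Proof of Theorem 1

### B.1.1 Notation

In this appendix, $C$ denotes absolute constants and $\|\cdot\|$ is the Euclidean norm. Let $G(\rho)=\sqrt{1+\rho^2}$ and $s(\rho)=G'(\rho)=\rho/G(\rho)$. For a portfolio $\omega$, put $h=(\omega-\omega^\star)/\nu$ and $\rho(\omega)=\|h\|_S$. Then $\sqrt{\ell(\omega)}=s(\rho(\omega))$.

With $R$ the $T\times N$ matrix of returns, let

$$Q(\omega)=\|\gamma^{-1}\mathbf 1-R\omega\|/\nu,\qquad Q^*(u)=\min_{\|\omega\|_1\le u}Q(\omega).$$

Put $d=\sqrt D$ and $w=\sqrt{2\bar L\log(4N)}$. For $b,\rho\ge0$, define

$$\hat d(\tau)=\min_{\|y\|_\infty\le\tau}\|g-y\|_{S^{-1}},\qquad W(b,\rho)=\inf_{\tau\ge0}\{\tau b+\rho\, d(\tau)\},\qquad\Psi_b(\rho)=\sqrt T\,G(\rho)-W(b,\rho).$$

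Let $\widehat W$ be defined like $W$, with $\hat d$ in place of $d$.

### B.1.2 Lemmas

**Lemma 1.** (Gordon, 1988; Theorem 3 in Thrampoulidis, Oymak, and Hassibi, 2015). *Let the matrix $X$ and the vectors $V,g_1$ have independent standard normal entries. Let $\mathcal A,\mathcal B$ be compact and $F$ continuous on $\mathcal A\times\mathcal B$. Put*

$$P=\min_{v\in\mathcal A}\max_{q\in\mathcal B}\{q'Xv+F(v,q)\},\qquad P'=\min_{v\in\mathcal A}\max_{q\in\mathcal B}\{\|v\|V'q+\|q\|g_1'v+F(v,q)\}.$$

*Then $\Pr(P<c)\le2\Pr(P'\le c)$. If $\mathcal A,\mathcal B$ are convex and $F$ is convex-concave, then also $\Pr(P>c)\le2\Pr(P'\ge c)$.*

We use the following consequence. Fix vectors $y_0,y_1$, a compact set $\mathcal A$ of pairs $(a,v)$ with $a$ scalar, and a continuous function $F$ on $\mathcal A$. Put

$$P=\min_{\mathcal A}\{\|y_0-ay_1-Xv\|-F\},\qquad P'=\min_{\mathcal A}\big\{\big(\big\|y_0-ay_1-\|v\|V\big\|-g_1'v\big)_+-F\big\}.$$

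Then

$$\Pr(P<c)\le2\Pr(P'<c),\quad\text{and}\quad\Pr(P>c)\le2\Pr(P'>c)\ \text{ if $\mathcal A$ is convex and }F=0.\tag{B.1}$$

To see this, write the norm as a maximum over the unit ball. Apply Lemma 1 to the variable $(\vartheta a,v)$, with one column added to $X$, and let $\vartheta\downarrow0$. Approaching $c$ monotonically then makes the inequalities on the right strict.

**Lemma 2.**

*(a) The maximum in (3) equals $\hat d(\tau)^2=\|z_\tau\|_S^2$. The function $D$ is continuously differentiable with $D'=-2H<0$. The function $d$ is convex and decreases from $\sqrt N$ to $0$.*

*(b) $\mathrm{Var}\,\hat d(\tau)\le1$, $\ d-1\le\mathbb E\hat d\le d$, and $d(w)\le\sqrt2$.*

*(c) With probability at least $1-2(\sqrt N+1)\exp(-t)$, we have $\sup_\tau|\hat d(\tau)-d(\tau)|\le\sqrt{2t}+2$.*

*(d) $\widehat W(b,\rho)=\max\{g'h:\|h\|_1\le b,\ \|h\|_S\le\rho\}$, and this is $\|g\|_\infty$-Lipschitz in $b$. The function $W$ is continuous, concave, positively homogeneous, and nondecreasing in each argument.*

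*Proof.* (a) Write $\tau\|z\|_1=\max_{\|y\|_\infty\le\tau}y'z$ and exchange the maximum and the minimum. This shows that the value in (3) is $\hat d(\tau)^2$. Optimality under rescaling of $z_\tau$ gives $g'z_\tau-\tau\|z_\tau\|_1=\|z_\tau\|_S^2$, so the value is also $\|z_\tau\|_S^2$.

The maximizer is unique, so the value has derivative $-2\|z_\tau\|_1$ in $\tau$. Since $\|z_\tau\|_1\le\|z_0\|_1$, dominated convergence gives $D'=-2H$. We have $H>0$ because $\Pr(\|g\|_\infty>\tau)>0$. Finally, $\hat d$ is convex in $\tau$ and nonnegative, so $d$ is convex by Minkowski's inequality.

(b) The variable $\hat d(\tau)$ is a 1-Lipschitz function of the standard normal vector $S^{-1/2}g$. The Poincaré inequality bounds its variance by one, which gives the second claim. A union bound gives $\Pr(\hat d(w)=0)\ge1/2$. Hence $(\mathbb E\hat d(w))^2\le D(w)/2$, and so $D(w)\le2$.

(c) Apply Gaussian concentration at the points where $d$ equals $\sqrt N,\sqrt N-1,\dots$. There are at most $\sqrt N+1$ of them. Monotonicity of $\hat d$ and $d$ extends the bound to all $\tau$.

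(d) The support function of the intersection of the two balls is $\inf_y\{b\|y\|_\infty+\rho\|g-y\|_{S^{-1}}\}$, which is $\widehat W$. Rescaling $h$ gives the Lipschitz bound. The function $W$ is an infimum of nondecreasing linear functions. It is continuous at the boundary because $0\le W\le\tau b+\rho\,d(\tau)$ for every $\tau$. □

On the interval $I=\{\tau\ge0:D(\tau)<T\}$, put $f=\sqrt{T-D}$. This function is concave because $d$ is convex. Its derivative $f'=H/f$ is continuous, strictly decreasing, and tends to zero at infinity. If $N\ge T$, then $f'\to\infty$ at the left end of $I$. For $b>0$ we may therefore define

$$\tau_b=\min\{\tau\in I:f'(\tau)\le b\},\qquad\rho_b=d(\tau_b)/f(\tau_b).$$

Either $f'(\tau_b)=b$ or $\tau_b=0$. Put $\bar b=f'(\bar\tau)$ if $N>T$, and $\bar b=\infty$ otherwise.

**Lemma 3.**

*(a) $\sqrt T\,s(\rho_b)=d(\tau_b)$, and this number is a supergradient of $W(b,\cdot)$ at $\rho_b$.*

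*(b) The solutions of (4) form the half-line $[\tau(u),\infty)$. For finite $u$, $\tau(u)=\tau_b$ with $b=\min(u/\nu,\bar b)$. As $u\to\infty$, $\tau(u)\downarrow\bar\tau$.*

*(c) $\Psi_b\ge0$ for $0<b\le\bar b$. If $N>T$, then $\Psi_{\bar b}(\rho_{\bar b})=0$, $\rho_b$ is nondecreasing in $b$, and $\rho_b/b$ is nonincreasing.*

*Proof.* (a) The identity follows from $G(\rho_b)=\sqrt T/f(\tau_b)$. The convex function $\tau\mapsto\tau b+\rho_bd(\tau)$ has derivative $b-f'(\tau_b)$ at $\tau_b$, so $\tau_b$ minimizes it over $\tau\ge0$. Therefore $W(b,\rho)\le\tau_bb+\rho\,d(\tau_b)$ for all $\rho$, with equality at $\rho_b$.

(b) On $I$, the inequalities in (4) read $f-\tau f'\ge0$ and $f'\le u/\nu$. For finite $u$, they cannot both hold outside $I$. The function $f-\tau f'$ is strictly increasing. If $N\le T$, it is nonnegative on $I$, and $\bar\tau=0$. If $N>T$, it increases from $-\infty$ to $\sqrt T$, and $\bar\tau$ is its zero. The claims follow.

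(c) By (a), $\rho_b$ minimizes $\Psi_b$, and the minimum is $f(\tau_b)-\tau_bb=f(\tau_b)-\tau_bf'(\tau_b)$. This is nonnegative for $b\le\bar b$ and is zero at a finite $\bar b$. As $b$ grows, $\tau_b$ falls, so $\rho_b$ rises. If $N>T$, then $\rho_b/b=1/|d'(\tau_b)|$, which does not rise because $d$ is convex. □

**Lemma 4.** *Let $b>0$ and $0<\epsilon\le1/4$. Suppose $x\ge0$ satisfies*

$$\Psi_b(x)\le\Psi_b(\rho)+\epsilon\sqrt T\,(G(x)+G(\rho))\quad\text{for all }\rho\ge0.$$

*Then $|s(x)-s(\rho_b)|\le5\sqrt\epsilon$.*

*Proof.* Put $\delta=\sqrt\epsilon\,G(x)$. If $|\rho-x|\le\delta$, then $G(x)/2\le G(\rho)\le3G(x)/2$. Since $s'\le1/G$, it follows that $|s(\rho)-s(x)|\le2\sqrt\epsilon$. This settles the case $|\rho_b-x|\le\delta$.

Otherwise, let $\rho$ be the point at distance $\delta$ from $x$ in the direction of $\rho_b$. Lemma 3(a) and concavity give $W(b,\rho)-W(b,x)\ge\sqrt T\,s(\rho_b)(\rho-x)$. Convexity of $G$ gives $G(x)-G(\rho)\ge s(\rho)(x-\rho)$. Adding these,

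$$\sqrt T\,|s(\rho_b)-s(\rho)|\,\delta\le\Psi_b(x)-\Psi_b(\rho)\le\tfrac52\,\epsilon\sqrt T\,G(x).$$

Hence $|s(\rho_b)-s(\rho)|\le\frac52\sqrt\epsilon$, and the claim follows. □

### B.1.3 Proof of Theorem 1

*Proof.* Both terms in (5) lie in $[0,1]$, so we may assume that $e$ is below a small absolute constant. Put $t=\log(160N^2/\alpha)$. Then $t\le C\log(2N/\alpha)$ and $t\le T$. The proof has four parts.

**(1) The auxiliary problem.** Let $\varepsilon=(1/\gamma-r'\omega^\star)/\nu$. Then $\mathbb E\varepsilon^2=1$ and $\mathbb E[\varepsilon r]=0$. The $L^2$ projection of $h'r$ on $\mathrm{span}(1,\varepsilon)$ is orthogonal to $\varepsilon$. It therefore equals $a(h)U$, where $U$ is a unit vector in this span orthogonal to $\varepsilon$. If $\varepsilon$ is constant, we take $a=0$ and let $U$ be an independent standard normal variable.

The remainder $h'r-a(h)U$ is centered normal and uncorrelated with $\varepsilon$, and hence independent of $(\varepsilon,U)$. Stacking the $T$ observations, and enlarging the probability space if necessary, we obtain

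$$Q(\omega)=\|\boldsymbol\varepsilon-a(h)\mathbf U-Xv(h)\|,\qquad a(h)^2+\|v(h)\|^2=\|h\|_S^2.$$

Here $a$ and $v$ are linear in $h$, and $X$ is a standard normal matrix independent of $(\boldsymbol\varepsilon,\mathbf U)$. The corresponding auxiliary objective in (B.1) is

$$Q'(\omega)=\Big(\big\|\boldsymbol\varepsilon-a(h)\mathbf U-\|v(h)\|V\big\|-g_1'v(h)\Big)_+.$$

With an independent $g_0\sim N(0,1)$, the identity $g'h=g_0a(h)+g_1'v(h)$ defines a vector $g\sim N(0,S)$.

The rows of $(\boldsymbol\varepsilon,\mathbf U,V)$ are i.i.d. normal vectors with second-moment matrix $I_3$. Apply Bernstein's inequality to the six distinct entries of their sample second-moment matrix. That matrix is within $C\sqrt{t/T}$ of $I_3$ with probability at least $1-12\exp(-t)$. Combine this with Lemma 2(c) and with the tail bounds $|g_0|\le\sqrt{2t}$ and $\|g\|_\infty\le\sqrt{2\bar Lt}$. We obtain an event $\mathcal E$ of probability at least $1-20N\exp(-t)$. On it, for all $h$ and all $b,b',\rho\ge0$ with $|b-b'|\le\lambda/\nu$,

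$$\begin{aligned}\Big|\big\|\boldsymbol\varepsilon-a(h)\mathbf U-\|v(h)\|V\big\|-\sqrt T\,G(\|h\|_S)\Big|&\le C\sqrt t\,G(\|h\|_S),\\|g'h-g_1'v(h)|&\le C\sqrt t\,\|h\|_S,\\|\widehat W(b',\rho)-W(b,\rho)|&\le Ce\sqrt T\,G(\rho).\end{aligned}\tag{B.2}$$

Fix $\epsilon=C_1e$ with $C_1$ a sufficiently large absolute constant. We may assume $2/\sqrt T\le\epsilon\le1/4$. Below, (B.1) is applied conditionally on $(\boldsymbol\varepsilon,\mathbf U)$ and then integrated.

**(2) A lower bound on the sample loss.** We have $g'h\le\widehat W(\|h\|_1,\|h\|_S)$ and $\big|\|h\|_1-\|\omega\|_1/\nu\big|\le\lambda/\nu$. By (B.2), on $\mathcal E$ the function $Q'$ is everywhere at least

$$F(\omega)=\Psi_{\|\omega\|_1/\nu}(\rho(\omega))-\epsilon\sqrt T\,G(\rho(\omega)).$$

Apply the first half of (B.1) on an increasing sequence of balls. Except on an event of probability $2\Pr(\mathcal E^c)$,

$$Q(\omega)\ge\Psi_{\|\omega\|_1/\nu}(\rho(\omega))-\epsilon\sqrt T\,G(\rho(\omega))\quad\text{for all }\omega.\tag{B.3}$$

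**(3) An upper bound on the optimal sample loss.** Put

$$\Phi(u)=\inf_{\rho\ge0}\Big\{\Psi_{u/\nu}(\rho)+\frac\epsilon2\sqrt T\,G(\rho)\Big\}.$$

This function is finite, convex, and nonincreasing on $(0,\infty)$, and hence continuous.

For $u\ge\lambda$ and any $\rho$, choose $h$ attaining $\widehat W((u-\lambda)/\nu,\rho)$. The corresponding portfolio has $\|\omega\|_1\le u$. By (B.2), on $\mathcal E$ we have $\min_{\|\omega\|_1\le u}Q'(\omega)\le\Phi(u)_+$.

Since $0\le W(b,\rho)\le\sqrt N\rho$, the values $\Phi(u)_+$ lie between $(1+\epsilon/2)\sqrt T-\sqrt N$ and $(1+\epsilon/2)\sqrt T$. Thus $\lceil\Phi(u)_+\rceil$ takes at most $\sqrt N+2$ values $i$ for $u\ge\lambda$. For each of them, let $u_i$ be the smallest $u\ge\lambda$ with $\Phi(u)\le i$. By the second half of (B.1), $Q^*(u_i)\le i$ except with probability $2\Pr(\mathcal E^c)$.

If all these bounds hold, monotonicity gives $Q^*(u)\le\lceil\Phi(u)_+\rceil$ for every $u\ge\lambda$. When $Q^*(u)>0$, this forces $\Phi(u)>0$ and $Q^*(u)\le\Phi(u)+1$. Therefore

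$$Q^*(u)\le\Psi_{u/\nu}(\rho)+\epsilon\sqrt T\,G(\rho)\quad\text{for all }\rho\ge0\text{ and all }u\ge\lambda\text{ with }Q^*(u)>0.\tag{B.4}$$

The probability that (B.3) or (B.4) fails is at most $2(\sqrt N+3)\cdot20N\exp(-t)\le\alpha$. From now on we assume that both hold.

**(4) The loss along the path.** Let $\hat u$ be the smallest radius with $Q^*=0$, and put $\hat u=\infty$ if there is none. Lemma 2(b) gives $W(b,\rho)\le wb+\sqrt2\rho$. Inserting this in (B.3), and using that $e$ is small,

$$\hat u\ge\nu\sqrt T/(2w)>\lambda.\tag{B.5}$$

Fix a finite $u\ge\lambda$, and put

$$u_1=\min(u,\hat u),\qquad b_1=u_1/\nu,\qquad b=\min(u/\nu,\bar b),\qquad x=\rho(\widetilde\omega(u)).$$

By the tie-breaking rule, $\|\widetilde\omega(u)\|_1\le u_1$ and $Q(\widetilde\omega(u))=Q^*(u_1)$. Inequality (B.4) extends to a finite $\hat u$ by continuity from the left. Hence

$$\Psi_{b_1}(x)-\epsilon\sqrt T\,G(x)\le Q^*(u_1)\le\Psi_{b_1}(\rho)+\epsilon\sqrt T\,G(\rho)\quad\text{for all }\rho\ge0.\tag{B.6}$$

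By Lemma 3, $s(\rho_b)=\sqrt{D(\tau(u))/T}$. It remains to show that $|s(x)-s(\rho_b)|\le6\sqrt\epsilon$. There are three cases.

*(i) $b_1=b$.* Lemma 4 applies directly to (B.6).

*(ii) $b_1<b$.* Then $u_1=\hat u$, so $Q^*(u_1)=0$ and $\Psi_b(x)\le\Psi_{b_1}(x)\le\epsilon\sqrt T\,G(x)$. Since $\Psi_b\ge0$ by Lemma 3(c), Lemma 4 applies at $b$.

*(iii) $b_1>b$.* Then $b=\bar b<\infty$, and so $N>T$. Lemma 4 gives $|s(x)-s(\rho_{b_1})|\le5\sqrt\epsilon$. Put $c=b_1/b$. By Lemma 3(c),

$$\rho_b\le\rho_{b_1}\le c\rho_b,\qquad W(b_1,c\rho_b)=cW(b,\rho_b)=c\sqrt T\,G(\rho_b).$$

Take $\rho=c\rho_b$ in (B.6) and use $Q^*\ge0$. This gives $cG(\rho_b)\le(1+\epsilon)G(c\rho_b)$, that is, $s(c\rho_b)\le(1+\epsilon)s(\rho_b)$. Thus $0\le s(\rho_{b_1})-s(\rho_b)\le\epsilon$.

This proves (5) for finite $u$. The endpoint $\widetilde\omega(\infty)$ is a valid choice of $\widetilde\omega(u)$ for all large $u$, and $\tau(u)\to\bar\tau$. The case $u=\infty$ follows. □

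## B.2 Proof of Corollary 1

*Proof.* Under A2–A5, $\bar L$ and $1/\nu$ are bounded. Hence $e=O(\sqrt{\log(N)/T})$ for each fixed $\alpha$. Parts (ii) and (iii) follow from (5), because $D(\tau(u))$ is nondecreasing in $u$.

For (i), let $\tau=\tau(u_T)$. If $\tau\ge w$, then $D(\tau)\le2$. Otherwise, convexity of $d$ and $|d'|=H/d$ give $d(\tau)\le\sqrt2+wH(\tau)/d(\tau)$. In both cases, (4) yields

$$D(\tau)\le2+2wH(\tau)\le2+2wu_T\sqrt T/\nu.$$

Insert this in (5). □

## C.1 Proof of Theorem 2

### C.1.1 Notation

Constants $c,C$ may now depend on those in A2–A6 and on $\gamma$. Put $K=(k+1)\log(2N)$, so that $K=o(T)$ and $K/T\le C\Delta_T$. Let $D_e=d_e^2$ be the function $D$ computed with $\Sigma_e$ in place of $S$, and let $d_0=\sqrt{D_0}$.

Write $p(a)=\Pr(|Z|>a)$ and $q_i(a)=\mathbb E(|Z|-a)_+^i$. Then $q_2'=-2q_1$, $q_1'=-p$, and $q_2+aq_1=p$. As $a\to\infty$,

$$-p'/p\sim a,\qquad q_1\sim p/a,\qquad q_2\sim2p/a^2,\qquad\log(1/p)\sim a^2/2.$$

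Since $\sigma_j^2\in[1/\kappa,\kappa]$, for $\tau\ge1$ we have

$$m_0\asymp\tau H_0\asymp\tau^2D_0,\qquad-(\log m_0)'\asymp-(\log H_0)'\asymp-(\log D_0)'\asymp\tau.\tag{C.1}$$

### C.1.2 Lemmas

**Lemma 5.** (Nelson, 1973; Pisier, 1986).

*(a) Let the scalar $Y_1$ and the vector $Y_2$ be jointly normal, with multiple correlation at most $\varrho$. For nonnegative functions $F_1,F_2$,*

$$\mathbb E[F_1(Y_1)F_2(Y_2)]\le\|F_1(Y_1)\|_{L^{1+\varrho}}\|F_2(Y_2)\|_{L^{1+\varrho}}.$$

*(b) For a Lipschitz function $F$ of a standard normal vector and $q\ge1$, we have $\mathbb E|F-\mathbb EF|^q\le C_q\,\mathbb E\|\nabla F\|^q$.*

Part (a) is Gaussian hypercontractivity followed by Hölder's inequality. The next two lemmas remove, in turn, the factors and the idiosyncratic correlations.

**Lemma 6.** *For all $\tau\ge0$, $|d(\tau)-d_e(\tau)|\le C\sqrt K$.*

*Proof.* We may assume $k\le N$. With $\bar B=(B,\mu)$, we have $S=\Sigma_e+\bar B\bar B'$. Write $g=g_e+\bar B\phi$, where $g_e\sim N(0,\Sigma_e)$ and $\phi\sim N(0,I_{k+1})$ are independent. Let $\delta(y)$ be the distance from $y$ to the cube $[-\tau,\tau]^N$ in the norm $\|\cdot\|_{\Sigma_e^{-1}}$.

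In (3), substitute

$$2\phi'\bar B'z-\|\bar B'z\|^2=\min_x\{2x'\bar B'z+\|\phi-x\|^2\}$$

and exchange the maximum and the minimum. This gives

$$\hat d(\tau)^2=\min_x\{\delta(g_e+\bar Bx)^2+\|\phi-x\|^2\}.$$

The choice $x=0$ yields $D\le D_e+k+1$.

For the other direction, the minimizer satisfies $\|x^*\|\le\|\phi\|+\|g\|_{S^{-1}}$. Hence $\mathbb E\|x^*\|^2\le6N$, and $\|x^*\|\le5\sqrt N$ with probability at least $3/4$. The map $x\mapsto\delta(g_e+\bar Bx)$ is Lipschitz with constant $\sqrt{\kappa\bar LN}$. Cover the ball of radius $5\sqrt N$ by a net of mesh $1/\sqrt{\kappa\bar LN}$, which needs at most $\exp(CK)$ points.

The function $\delta$ is convex and even, and $g_e$ is symmetric. For each fixed $x$, therefore,

$$\mathbb E\,\delta(g_e+\bar Bx)\ge\mathbb E\,\delta(g_e)\ge d_e(\tau)-1.$$

By Gaussian concentration and a union bound, $\delta(g_e+\bar Bx)\ge d_e(\tau)-C\sqrt K$ at every net point with probability at least $3/4$. Thus $\hat d(\tau)\ge d_e(\tau)-C\sqrt K$ with probability at least $1/2$. Since $\mathrm{Var}\,\hat d(\tau)\le1$, it follows that $d(\tau)\ge d_e(\tau)-C\sqrt K$. □

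**Lemma 7.** *For all $\tau\ge0$, $d_0/\kappa\le d_e\le\kappa d_0$. For $\tau\ge1$, $|d_e-d_0|\le Cd_0/\tau$.*

*Proof.* In this proof, write $g$ for $g_e$. Let $\eta_j=\mathrm{sign}(g_j)(|g_j|-\tau)_+$. The Euclidean distance from $g$ to the cube is $\|\eta\|$, and $D_0=\sum_j\mathbb E\eta_j^2/\sigma_j^2$. The first claim follows from the eigenvalue bounds.

Now let $\tau\ge1$. Put

$$\Lambda=\mathrm{diag}(\sigma_j^2),\qquad O=\Sigma_e-\Lambda,\qquad z=\Lambda^{-1}\eta,\qquad y=Oz.$$

Then $\mathbb E\,z'\Lambda z=D_0$, and $\sum_lO_{jl}^2\le\kappa^2$ for each $j$.

*(1) Moments of $y$.* The variable $y_j$ has mean zero and does not depend on $g_j$. As a function of $\Sigma_e^{-1/2}g$, its squared gradient is at most $\kappa^3\sum_lO_{jl}^2\mathbf 1\{|g_l|>\tau\}$, which is bounded by $\kappa^5$. For $2\le q\le6$, Lemma 5(b) gives

$$\mathbb E|y_j|^q\le C\pi_j,\qquad\text{where }\pi_j=\sum_lO_{jl}^2\,p(\tau/\sigma_l).$$

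Note that $\sum_j\pi_j\le\kappa^2m_0$.

*(2) Joint exceedances are rare.* The squared multiple correlation of $g_j$ with the other coordinates is

$$1-\frac1{\sigma_j^2(\Sigma_e^{-1})_{jj}}\le1-\kappa^{-2}.$$

Put $\beta=1+\sqrt{1-\kappa^{-2}}<2$.  Choose $\theta\in(0,1)$ with $2\theta^2>\beta$, and let $J_j=\mathbf 1\{|g_j|>\theta\tau\}$. By Lemma 5(a) and step (1),

$$\mathbb E[y_j^2J_j]\le C\big(p(\theta\tau/\sigma_j)\,\pi_j\big)^{1/\beta}\le C\big(p(\theta\tau/\sigma_j)^{2/\beta}+\pi_j^{2/\beta}\big).$$

Jensen's inequality gives $\pi_j^{2/\beta}\le C\sum_lO_{jl}^2\,p(\tau/\sigma_l)^{2/\beta}$. For $a\ge\kappa^{-1/2}$, the choice of $\theta$ gives

$$p(\theta a)^{2/\beta}\le\exp(-\theta^2a^2/\beta)\le Cq_2(a)/a^2.$$

Summing over $j$, we obtain

$$\sum_j\mathbb E[y_j^2J_j]\le CD_0/\tau^2.\tag{C.2}$$

Since $z_j\ne0$ implies $J_j=1$, the Cauchy–Schwarz inequality yields $\mathbb E|z'Oz|\le CD_0/\tau$.

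*(3) Lower bound.* Use $z$ as a candidate in (3), with $\Sigma_e$ in place of $S$. Its value is $z'\Lambda z-z'Oz$. Hence $D_e\ge(1-C/\tau)D_0$.

*(4) Upper bound.* Let $\eta^1$ be obtained by soft-thresholding the vector $g-\Sigma_ez=(g-\eta)-y$ at level $\tau$. Then $g-\Sigma_ez-\eta^1$ lies in the cube, so

$$\delta(g)\le\|z\|_{\Sigma_e}+\sqrt\kappa\,\|\eta^1\|.$$

Because $|g_j-\eta_j|=\min(|g_j|,\tau)$,

$$(\eta_j^1)^2\le y_j^2J_j+y_j^2\,\mathbf 1\{|y_j|>(1-\theta)\tau\}\le y_j^2J_j+Cy_j^6/\tau^4.$$

By (C.2), step (1), and (C.1),

$$\mathbb E\|\eta^1\|^2\le CD_0/\tau^2+Cm_0/\tau^4\le CD_0/\tau^2.$$

Also $\mathbb E\|z\|_{\Sigma_e}^2\le(1+C/\tau)D_0$. Minkowski's inequality now gives $d_e\le(1+C/\tau)d_0$. □

Together, Lemmas 6 and 7 give

$$cd_0-C\sqrt K\le d\le Cd_0+C\sqrt K\quad(\tau\ge0),\qquad|d-d_0|\le Cd_0/\tau+C\sqrt K\quad(\tau\ge1).\tag{C.3}$$

### C.1.3 Proof of Theorem 2

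*Proof.* **(1) Part (ii).** Let $\tau=\tau(u)$. Since $D(\tau)\le T$, (C.3) gives $Nq_2(\sqrt\kappa\,\tau)\le D_0(\tau)\le CT$. Hence $\tau^2\ge c\log(N/T)$ for large $T$, uniformly in $u$.

For any $A>0$, (C.1) and (C.3) give

$$d(\tau+A/\tau)\le C\exp(-cA)\,d(\tau)+C\sqrt K.$$

Fix $A$ large enough that the first term is at most $d(\tau)/4$. Then either $D(\tau)\le CK$ or $D(\tau+A/\tau)\le D(\tau)/4$. In the second case, convexity of $D$ gives $2H(\tau)A/\tau\ge3D(\tau)/4$. In both cases,

$$D(\tau)\le CK+CH(\tau)/\tau.$$

By (4), $H(\tau)\le\min(T/\tau,\ u\sqrt T/\nu)$. Therefore

$$\frac{D(\tau(u))}T\le\frac{CK}T+C\min\Big\{\frac1{\tau^2},\frac u{\tau\sqrt T}\Big\}.$$

Theorem 1 now gives (ii).

**(2) Part (i).** By Corollary 1(iii), we must decide when $D(\bar\tau)=o(T)$. This holds along any subsequence with $N/T\to0$, because $D\le N$. It holds along any subsequence with $N/T\to\infty$, by step (1). This proves sufficiency.

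Conversely, suppose $N/T$ stays bounded above and away from zero along a subsequence. If $N\le T$, then $D(\bar\tau)=N$. If $N>T$, convexity and (C.3) give

$$T=D(\bar\tau)+\bar\tau H(\bar\tau)\le D(\bar\tau/2)\le CNq_2\big(\bar\tau/(2\sqrt\kappa)\big)+CK.$$

Thus $\bar\tau$ is bounded. By (C.3) again,

$$d(\bar\tau)\ge c\sqrt{Nq_2(\sqrt\kappa\,\bar\tau)}-C\sqrt K.$$

In either case, $D(\bar\tau)/T$ stays bounded away from zero.

**(3) Part (iii).** Since $m_0(\tau_0)\le T$ and $N/T\to\infty$, we have $\tau_0\to\infty$. By (C.1), $D_0(\tau_0)=o(T)$. By assumption, $D_0(\tau_0)/K\to\infty$.

Fix $x\in(0,1)$ and put $\tau_\pm=\tau_0\pm x/\tau_0$. By (C.1) and (C.3), $D=(1+o(1))D_0$ uniformly on $|\tau-\tau_0|\le2/\tau_0$.

For fixed $y\in(0,1)$, convexity places $2H(\tau_\pm)$ between the forward and backward difference quotients of $-D$ with step $y/\tau_0$. By (C.1), both quotients equal $(1+O(y)+o(1))\,2H_0(\tau_\pm)$. Letting $y\downarrow0$ gives $H(\tau_\pm)\sim H_0(\tau_\pm)$. Consequently, at both points,

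$$D+\tau H\sim m_0,\qquad\frac H{\sqrt{T-D}}\sim\frac{H_0}{\sqrt T}.$$

By (C.1), both inequalities defining $\tau_0$ hold at $\tau_+$ with a factor $\exp(-cx)$ to spare. One of them is an equality at $\tau_0$, and it fails at $\tau_-$ by a factor of at least $\exp(cx)$. For large $T$, therefore, (4) holds at $\tau_+$ and fails at $\tau_-$.

Lemma 3(b) gives $\tau_-\le\tau(u_T)\le\tau_+$. Hence $D(\tau(u_T))/D_0(\tau_0)$ lies between $\exp(-Cx)+o(1)$ and $\exp(Cx)+o(1)$. Since $x$ is arbitrary, the ratio tends to one. Finally, the error in (5) is $O_P(\sqrt{\Delta_T})$, which is negligible relative to $\sqrt{D_0(\tau_0)/T}$. □

## C.2 Proof of Corollary 2

*Proof.* (i) For $N\ge T$, the matrix $R$ has full row rank almost surely, so $\|\widetilde\omega(\infty)\|_1=\hat u$. By (B.5) and A5, $\hat u\to\infty$ in probability. Thus $\xi_0\hat u\ge\lambda$ with probability tending to one, and Theorem 2(i) applies.

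(ii) The equation $m_0(\tau_0)=T$ implies

$$p(\sqrt\kappa\,\tau_0)\le T/N\le p(\tau_0/\sqrt\kappa).$$

Hence $\tau_0^2\asymp\log(N/T)$, and (C.1) gives $D_0(\tau_0)/T\asymp1/\log(N/T)$. The growth condition gives $\Delta_T=o(1/\log N)$, so Theorem 2(iii) applies with $u_T=\infty$. The supremum over $u$ has the same asymptotics, by (5) and the monotonicity of $D(\tau(u))$.

If all $\sigma_j$ are equal, then $a=\tau_0/\sigma_1$ solves $p(a)=T/N$. Therefore

$$\frac{D_0(\tau_0)}T=\frac{q_2(a)}{p(a)}\sim\frac2{a^2}\sim\frac1{\log(N/T)}.\qquad\square$$
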